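# Exact Convergence Rates for Multi-Objective Simultaneous Optimistic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each iteration, the MO-SOO algorithm of Al-Dujaili and Suresh expands all the non-dominated leaves at one depth of its tree. Its analysis counts iterations and does not ask how many such leaves there are. We answer this question for smooth problems with $n$ variables, $m\le n$ objectives, and a regular Pareto set of dimension $k=m-1$. After almost every affine change of variables, reaching mesh $1/N$ costs $N^{2nk/(n+k)}$ function evaluations, up to logarithmic factors. The exponent is the harmonic mean of the two dimensions. After $v$ evaluations, the hypervolume gap is $v^{-1/k}$ up to logarithmic factors, which is optimal. The additive epsilon indicator is $v^{-(n+k)/(k(n+\kappa))+o(1)}$, where $\kappa$ is the dimension of a set swept out by the gradients along the Pareto set. For two strongly convex objectives, this exponent is $1$ if the gradients keep a fixed direction and $(n+1)/(n+2)$ otherwise. Exceptional coordinate systems exist: in the plane, the worst exponent is exactly $2/3$.

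## 1 Introduction

Optimistic methods minimize a black-box function by refining a tree of cells. In the single-objective algorithm SOO [12], a visit to one depth of the tree expands at most one cell, so it has bounded cost. Al-Dujaili and Suresh [1] extended SOO to several objectives by expanding every non-dominated cell. They proved that the resulting algorithm, MO-SOO, is consistent. They also bounded its additive epsilon indicator in terms of the number of iterations, down to a problem-dependent constant called the conflict dimension.

The budget of a black-box solver, however, is a number of evaluations, and one iteration of MO-SOO can use arbitrarily many. How many does it use? A natural guess is that the non-dominated cells are those along the Pareto set, of which there are about $N^k$ at mesh $1/N$. This is the right order in the worked example of [1]. We show that it is wrong in almost every coordinate system. The solutions that dominate a nearly optimal point form a very thin set, and whether this set contains a cell center is an arithmetic question.

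Earlier convergence results do not determine this count. Lovison and Miettinen [10] study the global convergence of multi-objective DIRECT. The complexity bounds for direct search in [6, 9] concern criticality measures. Guarantees for the whole front are available for methods that use derivatives [5] or a Gaussian process model [13]. Closest to our setting, Ondes and Hunter [14] show that, for two convex quadratics, the non-dominated points of a set of dispersion $\eta$ are within Hausdorff distance $O(\sqrt\eta)$ of the Pareto set. We know of no earlier matching upper and lower rates, in evaluations, for a partitioning method based on dominance.

Our analysis has two parts. The first is deterministic. It shows that MO-SOO is as accurate as a search of the full grid, and that it expands a cell only if an associated convex body can avoid the grid. The second estimates how often this happens for a random lattice. There we follow the approach of Bárány and Matoušek to the randomized integer convex hull [4]; see also [3].

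Section 2 collects the background. Section 3 describes MO-SOO in terms of lattices and discusses an example. Section 4 contains the convergence theorems and their illustrations, and Section 5 concludes.

## 2 Formal Background

This section fixes the notation, recalls the algorithm, and states the facts about lattices that we use.

### 2.1 Multi-Objective Optimization

We minimize $f=(f_1,\dots,f_m)$ on a compact convex set $\mathcal D\subset\mathbb R^n$, where $2\le m\le n$. Put $k=m-1$. Inequalities between vectors are componentwise, and adding a scalar to a vector adds it to every entry. A point $z$ *dominates* $x$ if $f(z)\le f(x)$ and $f(z)\ne f(x)$. The Pareto set is denoted by $\mathcal X^*$. For $x\in\mathcal D$ and $y\in\mathbb R^m$, let
$$d(x)=\operatorname{dist}(x,\mathcal X^*),\qquad g(y)=\max_{p\in\mathcal X^*}\min_j\,(y_j-f_j(p)).$$
Fix a Borel choice $p(y)$ of the maximizer, so that $f(p(y))+g(y)\le y$. Note that $g(y+\tau)=g(y)+\tau$ and $g(f(x))\ge0$. For $p\in\mathcal X^*$, write
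$$S(p,\tau)=\{x\in\mathcal D: f(x)\le f(p)+\tau\}.$$

**Definition 1 (Quality indicators).** Let $U\subset\mathcal D$ be finite and nonempty. Its *additive epsilon indicator* $I_\epsilon(U)$ is the least $\tau$ such that $U$ meets $S(p,\tau)$ for every $p\in\mathcal X^*$. Given a reference vector $r$ that strictly exceeds every Pareto vector, its *hypervolume gap* is
$$I_H(U)=\operatorname{vol}\{y\le r:\ g(y)\ge0,\ \text{and no } z\in U \text{ has } f(z)\le y\}.$$

Removing dominated points from $U$ changes neither indicator.

### 2.2 The MO-SOO Algorithm

MO-SOO [1, Algorithm 3] grows a tree whose nodes are cells of a box, evaluated at their centers. Expanding a node cuts its cell into $K$ equal slabs, with the coordinates used cyclically by depth. The algorithm repeats the following *sweep*, starting from $t=1$.

1. Set $\mathcal V=\emptyset$ and $h=0$.
2. While $h$ is at most $h_{\max}(t)$ and at most the current depth of the tree:
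   - let $\mathcal P_t$ be the set of leaves of depth $h$;
   - replace $\mathcal V$ by the non-dominated vectors of $f(\mathcal P_t)\cup\mathcal V$;
   - expand the set $\mathcal Q_t$ of nodes of $\mathcal P_t$ whose vectors lie in $\mathcal V$;
   - increase $h$ and $t$ by one.

It returns the non-dominated part of the set $E$ of evaluated points. We write $v$ for the number of evaluations. Throughout, $K\ge3$ is odd and $h_{\max}(t)=t^q$ with $0<q<1/2$.

### 2.3 Geometry of Numbers

Let $\Lambda^*$ denote the dual of a lattice $\Lambda$, let $L^\circ$ denote the polar of an origin-symmetric convex body $L$, and let $B$ be the unit ball. For a constant $c_n$ depending only on $n\ge2$, the following hold.

- **F1** (flatness theorem; see [8]). If a translate of $L$ misses $\Lambda$, then $c_nL^\circ$ contains a nonzero point of $\Lambda^*$.
- **F2** (Blaschke–Santaló; see [15]). $\operatorname{vol}L\cdot\operatorname{vol}L^\circ\le c_n$.
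- **F3** (Siegel [16]; Athreya and Margulis [2, Theorem 2.2]). A Haar-random lattice of covolume one meets a Borel set $T\subset\mathbb R^n\setminus\{0\}$ with probability at most $\operatorname{vol}T$. It misses $T$ with probability at most $c_n/\operatorname{vol}T$.

## 3 Optimistic Optimization over Lattices

We first identify the cell centers with lattice points and simplify the selection rule. An example then shows why the position of the lattice matters.

### 3.1 From Trees to Lattices

A *frame* is a pair $(A,b)\in GL_n(\mathbb R)\times\mathbb R^n$. It specifies the search box $\mathcal X=b+A[-\frac12,\frac12]^n$. Running MO-SOO on this box is the same as running it on $x\mapsto f(Ax+b)$ over the standard cube. A frame is *admissible* if $\mathcal X^*\subset\operatorname{int}\mathcal X$ and $\mathcal X\subset\mathcal D$. "Almost every" refers to Lebesgue measure on frames.

Let $\eta_h=K^{-h/n}$ be the *mesh* at depth $h$. Let $D_h$ be the diagonal matrix of side lengths of a depth-$h$ cell of the standard cube. The matrix $D_h/\eta_h$ depends only on $h\bmod n$. The centers of all $K^h$ cells of depth $h$ form the grid
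$$G_h=(b+\Lambda_h)\cap\mathcal X,\qquad \Lambda_h=AD_h\mathbb Z^n.$$
Since $K$ is odd, $G_h\subset G_{h+1}$. At a given depth we identify nodes with their centers. Every point of a depth-$h$ cell is within $C_0\eta_h$ of its center, and the displacements from a center to its children are the same for all cells of that depth.

Constants $c,C>0$, and those implied by $\lesssim$, may depend on the problem, $K$, $q$ and the frame.

### 3.2 Sweeps and Stages

The *height* of a sweep is the last depth that it visits. *Stage $h$* consists of the sweeps of height $h$, and $\sigma_h$ is the number of sweeps of height less than $h$.

**Lemma 1.** *The set $\mathcal Q_t$ consists of the nodes of $\mathcal P_t$ that no node of $\mathcal P_t$ dominates. The heights of the sweeps are nondecreasing, and*
$$\sigma_{h+1}-\sigma_h\to\infty,\qquad \sigma_h\le h^{1/q}.\tag{1}$$

*Proof.* Suppose that $\mathcal V=f(\mathcal Q_t)$ after a visit. The middle children of $\mathcal Q_t$ have the same vectors, so $\mathcal V\subset f(\mathcal P_{t+1})$ if the sweep continues. Thus $\mathcal V$ does not affect the next selection, and afterwards $\mathcal V=f(\mathcal Q_{t+1})$. The first claim follows by induction from $\mathcal V=\emptyset$.

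A visit to the deepest level therefore always expands a node, so only $h_{\max}$ ends a sweep. A sweep starting at iteration $t$ reaches depth $h$ exactly when $t\ge h^{1/q}-h$. A sweep of height $h$ lasts $h+1$ iterations, so stage $h$ has on the order of $h^{1/q-2}$ sweeps. ∎

### 3.3 A Worked Example

Up to translation, the worked example of [1] is
$$f_1(x)=(x_1-\tfrac14)^2+x_2^2,\qquad f_2(x)=(x_1+\tfrac14)^2+x_2^2.\tag{2}$$
A point at height $\rho$ above the middle of the Pareto segment is dominated by a lens of height $2\rho$ and width of order $\rho^2$. On an axis-parallel grid of mesh $\eta$, the lens contains the next point of the same column once $\rho>\eta$. On a grid in general position, one expects it to contain another grid point only when its area $\rho^3$ exceeds $\eta^2$. This suggests $\eta^{-4/3}$ non-dominated points.

Section 4 turns this heuristic into a proof and establishes the following rates, each up to $o(1)$ in the exponent.

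| Planar problem | Frame | Evaluations at mesh $\eta$ | $I_\epsilon$ |
|---|---|---|---|
| (2) | axis-parallel | $\eta^{-1}$ | $v^{-1}$ |
| (2) | almost every | $\eta^{-4/3}$ | $v^{-1}$ |
| two generic convex quadratics | almost every | $\eta^{-4/3}$ | $v^{-3/4}$ |
| (2) | a Liouville shear, along a subsequence | $\eta^{-3/2}$ | $v^{-2/3}$ |

## 4 Convergence Analysis

Section 4.1 states three assumptions and their geometric consequences. Section 4.2 analyzes MO-SOO in an arbitrary admissible frame. Section 4.3 derives the exact rates for almost every frame, and Section 4.4 works out special cases.

### 4.1 Assumptions

- **A1 (smoothness).** The derivative $Df$ exists and is Lipschitz on $\mathcal D$.
- **A2 (quadratic growth).** For all $x,z\in\mathcal D$ and $e\ge0$,
$$d(x)^2\lesssim g(f(x)),\qquad\text{and}\qquad f(z)\le f(x)+e\ \Longrightarrow\ |z-x|\lesssim d(x)+\sqrt e.$$
- **A3 (regular Pareto set).** The set $\mathcal X^*\subset\operatorname{int}\mathcal D$ is the image of a $k$-simplex under an injective Lipschitz map, and $Df$ has rank $k$ on it. Consequently, each $p\in\mathcal X^*$ has a unique multiplier $\theta(p)\ge0$ with $\sum_j\theta_j=1$ and $\sum_j\theta_j\nabla f_j(p)=0$. We require all its entries to be positive for at least one $p$.

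The multiplier is Lipschitz in $p$, because it solves a linear system of full column rank with Lipschitz coefficients. Assumption A3 also gives
$$\operatorname{vol}\{x\in\mathcal D:d(x)\le\rho\}\lesssim\rho^{n-k}\qquad(\rho>0).\tag{3}$$

**Remark 1.** The assumptions hold for $C^2$ objectives with $\mu I\preceq\nabla^2f_j\preceq MI$ on $\mathbb R^n$, where $\mu>0$, provided their Pareto set lies in $\operatorname{int}\mathcal D$ and $Df$ has rank $k$ on it. For $m=2$, the rank condition only says that the two minimizers differ.

Indeed, $\theta\mapsto\arg\min\theta\cdot f$ is then a $C^1$ diffeomorphism from the simplex onto $\mathcal X^*$ [7, Theorem 3.1], which gives A3. Let $w$ be the shortest vector in the convex hull of the $\nabla f_j(x)$. Then $d(x)\le|w|/\mu$ and $f(x-w/M)\le f(x)-|w|^2/(2M)$, which gives the first half of A2. For the second half, weight the objectives by the multiplier of the Pareto point nearest to $x$. This yields $e\ge\frac\mu2|z-x|^2-Md(x)|z-x|$.

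Convexity is not required. The assumptions are preserved when each objective is composed with a $C^2$ function of positive derivative. By compactness, A2 need only be checked near $\mathcal X^*$ if $g(f(x))>0$ off $\mathcal X^*$. Non-convex fronts and multi-modal objectives are therefore allowed.

We approximate the sets $S(p,\tau)$ by two kinds of convex bodies. For $p\in\mathcal X^*$, let $Z_p$ be the convex hull of the vectors $\pm\theta_j(p)\nabla f_j(p)$. Define
$$W(p,\tau)=\{u:\ |u|\le\sqrt\tau,\ |w\cdot u|\le\tau\ \text{ for all } w\in Z_p\},$$
$$L(y)=\{u:\ |u|\le\sqrt{g(y)},\ |\nabla f_j(p(y))\cdot u|\le g(y)\ \text{ for all } j\}.$$
We use $L(y)$ only for $y$ in a bounded set with $g(y)\ge0$. It contains the product of a ball of radius $c\sqrt{g(y)}$ in $\ker Df(p(y))$ and a ball of radius $cg(y)$ in the orthogonal complement. Hence
$$L(y)\supset c\,g(y)B,\qquad \operatorname{vol}L(y)\gtrsim g(y)^{(n+k)/2}.\tag{4}$$

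**Lemma 2.** *There is $\tau_0>0$ such that the following hold for $p\in\mathcal X^*$ and $0<\tau\le\tau_0$.*

1. *Some $x\in\mathcal D$ has $f(x)=f(p)+\tau$.*
2. *$S(p,\tau)\subset p+W(p,C\tau)$.*
3. *$S(p,C\tau)$ contains a translate of $W(p,\tau)$.*

*Proof.* (1) Put $F=(f_1-f_m,\dots,f_k-f_m)$. If $DF(p)u=0$, then all entries of $Df(p)u$ are equal. They vanish because $\theta\cdot Df(p)u=0$. Thus $DF(p)$ has rank $k$, and the level set of $F$ through $p$ is locally a manifold of dimension $n-k\ge1$.

By the implicit function theorem and compactness of $\mathcal X^*$, this level set contains a path from $p$ to a point at distance $\rho_0>0$, with $\rho_0$ independent of $p$. Along the path $f=f(p)+\lambda$, where $\lambda\ge0$ by Pareto optimality. At its end, $\lambda\gtrsim\rho_0^2$ by A2. Now apply the intermediate value theorem.

(2) Let $p+u\in S(p,\tau)$. Then $|u|\lesssim\sqrt\tau$ by A2, so $\nabla f_j(p)\cdot u\le C\tau$ by A1. The numbers $\theta_j\nabla f_j(p)\cdot u$ sum to zero, so each has absolute value $O(\tau)$.

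(3) After relabeling, $\theta_m(p)\ge1/m$. On the compact set where this holds, $\nabla f_1,\dots,\nabla f_k$ are uniformly linearly independent. For $u\in W(p,\tau)$ we have
$$|\nabla f_j(p)\cdot u|\le a_j:=\min(\tau/\theta_j,\ C\sqrt\tau).$$
Choose $u_0$ with $|u_0|\lesssim\sqrt\tau$ and $\nabla f_j(p)\cdot u_0=-a_j$ for $j\le k$. Then $\nabla f_j(p)\cdot(u_0+u)\le0$ for $j\le k$, and
$$\theta_m\nabla f_m(p)\cdot(u_0+u)\le\sum_{j\le k}\theta_ja_j+\tau\le m\tau.$$
By A1, $p+u_0+W(p,\tau)\subset S(p,C\tau)$. ∎

### 4.2 Finite-Time Performance

Fix an admissible frame. The bounds of this section hold from some depth $h_0$ on, which may depend on the frame.

#### 4.2.1 Bounding the Loss Relative to the Full Grid

We first show that cells very close to the Pareto set are expanded promptly. The waiting argument adapts those of [1, 12].

**Lemma 3.** *For every $a>0$ and all sufficiently large $h$, each node $x\in G_l$ with $l<h$ and $d(x)\le a\eta_l$ is expanded at depth $l$ before stage $h$.*

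*Proof.* Let $\mathcal I_l=\{x\in G_l:d(x)\le a\eta_l\}$. Increase $a$ so that $a(1-K^{-1/n})\ge C_0$. The parents of $\mathcal I_l$ then lie in $\mathcal I_{l-1}$.

By A2, every point dominating $x\in\mathcal I_l$ is within $Ca\eta_l$ of $x$. At most $J$ such points lie in $G_l$, with $J$ independent of $l$. Whenever the leaf $x$ is passed over, one of them is expanded at depth $l$, by Lemma 1. So $x$ is passed over at most $J$ times.

Let $s_l$ be the number of sweeps needed to expand all of $\mathcal I_0,\dots,\mathcal I_l$, with $s_{-1}=0$. We obtain
$$s_l\le\max(s_{l-1},\sigma_l)+J+1.$$
By (1), the delay $e_l=\max(0,s_l-\sigma_{l+1})$ satisfies $e_l\le\max(0,e_{l-1}-1)$ for large $l$. It is therefore eventually zero. ∎

The useful grid points can lie many cell widths from the Pareto set, and their ancestors may be passed over. The next lemma shows that every sweep then produces a substitute for them.

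**Lemma 4.** *For every $\gamma>0$, the following holds for all sufficiently large $h$. Suppose that $x\in G_h$ has not been expanded at depth $h$ when a sweep of height at least $h$ begins. When this sweep reaches depth $h$, it finds a leaf $z$ there with*
$$f(z)\le f(x)+\gamma\,d(x)^2.$$

*Proof.* Let $x_i$ be the center of the depth-$i$ cell containing $x$. When the sweep begins, $x_l$ is a leaf at some depth $l\le h$. If $l=h$, take $z=x$. Otherwise, apply Lemma 3 with a large constant $a\ge2C_0$. It gives $d(x_l)>a\eta_l$, and hence
$$\eta_l\le 2d(x)/a,\qquad d(x_i)\le2d(x)\quad(l\le i\le h).\tag{5}$$

We construct leaves $z_i$ met by this sweep at depths $i=l,\dots,h$, starting with $z_l=x_l$. By Lemma 1, the sweep expands a node $z_i'$ at depth $i$ with $f(z_i')\le f(z_i)$. Put
$$u_i=x_{i+1}-x_i,\qquad z_{i+1}=z_i'+u_i.$$
Then $z_{i+1}$ is a child of $z_i'$, so it is a leaf at depth $i+1$.

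Let $e_i\ge0$ be least such that $f(z_i)\le f(x_i)+e_i$. Thus $e_l=0$. Compare the increments of $f$ along $u_i$ from $z_i'$ and from $x_i$. By A1,
$$e_{i+1}\le e_i+C|z_i'-x_i|\,\eta_i.$$
As long as $e_i\le d(x)^2$, A2 and (5) give $|z_i'-x_i|\lesssim d(x)$. Summing the geometric series and using (5), we get
$$e_{i+1}\le C'd(x)\eta_l\le 2C'd(x)^2/a,$$
with $C'$ independent of $a$. Choose $a$ so that $2C'/a\le\min(1,\gamma)$. The induction then continues to depth $h$, and $z=z_h$ has the required property. ∎

If $x\in S(p,\tau)$, then $d(x)^2\lesssim\tau$ by A2. Applying Lemma 4 with small $\gamma$ to the first sweep of height $h$, we obtain the following for large $h$:
$$\text{if } G_h \text{ meets } S(p,\tau),\text{ then } E \text{ meets } S(p,2\tau)\text{ once depth } h \text{ has been visited.}\tag{6}$$

#### 4.2.2 Bounding the Number of Expansions

Lemma 4 also limits the work, because the substitutes prevent poor nodes from being expanded.

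**Definition 2 (Thin vectors).** A vector $y$ with $g(y)\ge0$ is *$s$-thin at depth $h$* if some translate of $s^{-1}L(y)$ misses $\Lambda_h$.

An $s$-thin vector is $s'$-thin for every $s'\ge s$. Vectors with $g(y)=0$ are always thin.

**Lemma 5.** *There are $C_1$ and $h_0$ such that the following holds for $h\ge h_0$ and all integers $s\ge1$. If $x\in G_h$ is expanded at depth $h$ in one of the first $s$ sweeps, or is non-dominated in $G_h$, then $f(x)$ is $C_1s$-thin at depth $h$.*

*Proof.* Suppose that $y=f(x)$ is not $C_1s$-thin. Write $g=g(y)>0$ and $p=p(y)$. Put $\tau=cg$, where $c\le1/4$ is a small constant. Since $g$ is bounded, we can ensure that $\tau\le\tau_0$ and that the points constructed below, all within $O(\sqrt\tau)$ of $p$, lie in $\mathcal X$.

By Lemma 2(1), there are points $w_1,\dots,w_s$ with $f(w_i)=f(p)+i\tau/s$. By A2, $|w_i-p|\lesssim\sqrt\tau$. Since $y$ is not thin, there are $u_i\in(C_1s)^{-1}L(y)$ with $x_i=w_i+u_i\in b+\Lambda_h$. For large $C_1$ we have $|u_i|\le\sqrt\tau$, so $x_i\in G_h$. Moreover,
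$$|f_j(x_i)-f_j(w_i)|\le|\nabla f_j(p)\cdot u_i|+C(|w_i-p|+|u_i|)|u_i|\lesssim\frac{g}{C_1s}.$$
Take $C_1$ large enough that this is less than $\tau/(2s)$. Then $x_i$ dominates $x_{i+1}$ for each $i<s$, and
$$f(x_i)\le f(p)+2\tau\le f(x)-g/2,\qquad d(x_i)^2\lesssim g.$$
In particular, $x$ is dominated in $G_h$.

A sweep expands at most one member of this chain at depth $h$. So when any of the first $s$ sweeps begins, some $x_i$ has not been expanded there. If the sweep reaches depth $h$, Lemma 4 with small $\gamma$ supplies a leaf $z$ with $f(z)\le f(x_i)+g/4$. This leaf dominates $x$, so the sweep does not expand $x$. ∎

**Theorem 1 (MO-SOO in every frame).** *Assume A1–A3. In every admissible frame, at all times of a sufficiently late stage $h$,*
$$I_\epsilon(G_{h+1})\le I_\epsilon(E)\le2I_\epsilon(G_{h-1})\lesssim\eta_h,\qquad v\le h^{O(1)}\eta_h^{-(n+k)/2}.\tag{7}$$
*In particular, $I_\epsilon(E)\le v^{-2/(n+k)+o(1)}$.*

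*Proof.* The indicator bounds follow from $E\subset G_{h+1}$, from (6), and from the Lipschitz continuity of $f$.

At most $s=\sigma_{h+1}=h^{O(1)}$ sweeps have begun. Suppose that $x$ has been expanded at a depth $l\ge h_0$. Lemma 5 and (4) give $g(f(x))\lesssim s\eta_l$, so $d(x)\lesssim\sqrt{s\eta_l}$ by A2. The same bound holds on the whole cell of $x$. By (3), there are $O(\eta_l^{-n}(s\eta_l)^{(n-k)/2})$ such cells. Summing over $l\le h$ bounds $v$, since an expansion costs at most $K$ evaluations and the depths below $h_0$ contribute a constant. ∎

On this class of problems, the bound therefore counts evaluations and has no conflict-dimension offset.

### 4.3 Asymptotic Performance

We now determine the rates for almost every frame. As a benchmark, we record a lower bound valid for every solver. The argument is the usual one by volume; for the bi-objective hypervolume, see [11].

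**Lemma 6.** *Every set $U\subset\mathcal D$ of at most $v$ points has $I_\epsilon(U)\gtrsim v^{-1/k}$ and $I_H(U)\gtrsim v^{-1/k}$.*

*Proof.* The map $F$ from Lemma 2 is injective on $\mathcal X^*$. Indeed, $F(p)=F(p')$ forces $f(p)=f(p')$ by Pareto optimality, and then $p=p'$ by A2. By A3 and invariance of domain, there is a ball $O\subset\mathbb R^k$ consisting of values $F(p)$ with $p\in\mathcal X^*$ and $\theta(p)\ge c$.

For such $p$, Lemma 2(2) and A1 show that $z\in S(p,\tau)$ implies $|F(z)-F(p)|\lesssim\tau$. Take $\tau=c'v^{-1/k}$ with $c'$ small. Then $U$ misses $S(p,\tau)$ for at least half of $O$ by volume, so $I_\epsilon(U)\ge\tau$. The corresponding vectors $f(p)+\lambda$, for $0\le\lambda\le\tau$, are all counted by $I_H(U)$, and they fill a volume $\gtrsim\tau$. ∎

Both orders are attained by $v$ evenly spread Pareto points.

In the remaining proofs of this section, $A$ is uniform on a compact subset of $GL_n(\mathbb R)$ of positive measure, and $b$ is independently uniform on a ball. Countably many such products cover all frames. The events whose probabilities we estimate involve only $f$ and the lattices, so they are defined for inadmissible frames as well. Constants in these estimates depend on the chosen product.

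**Lemma 7.** *For a Borel set $T\subset\mathbb R^n\setminus\{0\}$,*
$$\mathbb P(\Lambda_h^*\cap T\ne\emptyset)\lesssim\eta_h^n\operatorname{vol}T,\qquad \mathbb P(\Lambda_h^*\cap T=\emptyset)\lesssim(\eta_h^n\operatorname{vol}T)^{-1}.\tag{8}$$
*Furthermore,*
$$\mathbb P(y\text{ is }s\text{-thin at depth }h)\lesssim\min\{1,\ (s\eta_h)^n g(y)^{-(n+k)/2}\}.\tag{9}$$

*Proof.* The lattice $\eta_h\Lambda_h^*$ has basis $(AD_h/\eta_h)^{-\top}$. This matrix has a bounded density supported on a compact subset of $GL_n(\mathbb R)$, uniformly in $h$. Write the lattice as a scalar times a lattice of covolume one. A compact subset of $SL_n(\mathbb R)$ projects to the space of lattices with bounded multiplicity. The joint law of the scalar and the normalized lattice is therefore at most a constant times the product of Lebesgue measure on a compact interval of $(0,\infty)$ and Haar measure. Now (8) follows from F3.

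By F1, thinness implies that $\Lambda_h^*$ has a nonzero point in $c_nsL(y)^\circ$. Combining (8), F2 and (4) gives (9). ∎

**Theorem 2 (Cost and hypervolume gap of MO-SOO).** *Assume A1–A3 and put $\alpha=2nk/(n+k)$. For almost every admissible frame, at all times of a sufficiently late stage $h$,*
$$h^{-C}\eta_h^{-\alpha}\le v\le h^{C}\eta_h^{-\alpha},\qquad v^{-1/k}\lesssim I_H(E)\le v^{-1/k}(\log v)^{C}.$$
*The number of non-dominated points of $G_h$ satisfies the same bounds as $v$.*

*Proof.* We first bound $v$ from above. Put $s=h^{1+1/q}$. Let $N_h$ count the pairs $(l,x)$ such that $l\le h$, $x\in(b+\Lambda_l)\cap\mathcal D$, and $f(x)$ is $s$-thin at depth $l$. In each admissible frame, $s\ge C_1\sigma_{h+1}$ eventually. Lemma 5 then gives $v\lesssim1+N_h$.

Thinness does not depend on $b$. For fixed $A$, the expected number of points of $b+\Lambda_l$ in a Borel set is $O(\eta_l^{-n})$ times its volume. Put $\rho_l=(s\eta_l)^{n/(n+k)}$. By (9) and A2,
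$$\mathbb E N_h\lesssim\sum_{l\le h}\eta_l^{-n}\int_{\mathcal D}\min\{1,(\rho_l/d(x))^{n+k}\}\,dx.$$
By (3), the integral is at most a constant times
$$\sum_{i\ge0}2^{-i(n+k)}(2^i\rho_l)^{n-k}\lesssim\rho_l^{n-k}.$$
Since $n-n(n-k)/(n+k)=\alpha$, we obtain $\mathbb EN_h\lesssim s^n\eta_h^{-\alpha}$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $N_h\le h^2s^n\eta_h^{-\alpha}$ for all large $h$.

Next we bound the hypervolume gap. Let $V_h$ be the volume of the set of $y\le r$ that have $g(y)\ge0$ and are $h$-thin at depth $h$. These vectors lie in a fixed bounded set. Integrate (9) along lines parallel to $(1,\dots,1)$, using $g(y+\tau)=g(y)+\tau$ and $n+k>2$. This gives
$$\mathbb EV_h\lesssim\int_0^\infty\min\{1,(h\eta_h)^n\tau^{-(n+k)/2}\}\,d\tau\lesssim(h\eta_h)^{\alpha/k}.$$
As before, almost surely $V_h\le h^2(h\eta_h)^{\alpha/k}$ for all large $h$.

If $y$ is not $h$-thin at depth $h$, then $p(y)+h^{-1}L(y)$ contains a point of $b+\Lambda_h$. For large $h$, uniformly in $y$, this point lies in $G_h\cap S(p(y),g(y)/2)$. By (6), once depth $h$ has been visited, some evaluated point $z$ has $f(z)\le y$. Hence $I_H(G_h)\le V_h$, and $I_H(E)\le V_{h-1}$ in stage $h$. With Lemma 6,
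$$v^{-1/k}\lesssim I_H(E)\le h^{O(1)}\eta_h^{\alpha/k}.$$
This proves the lower bound on $v$. The two bounds on $v$ show that $\log v$ has order $h$, and the hypervolume bounds follow.

Finally, the non-dominated points of $G_h$ number at most $N_h$ by Lemma 5, and their hypervolume gap is at most $V_h$. Lemma 6 bounds their number from below in the same way. ∎

The hypervolume gap averages the errors over the front, whereas the epsilon indicator records the largest one. Large errors occur where the gradients nearly line up with a short dual lattice vector. We therefore measure how many directions the gradients visit.

**Definition 3 (Gradient dimension).** Let $\Gamma=\bigcup_{p\in\mathcal X^*}Z_p$. The problem has *gradient dimension* $\kappa$ if $\Gamma$ has box dimension $\kappa$, that is,
$$\operatorname{vol}(\Gamma+\rho B)=\rho^{n-\kappa+o(1)}\qquad(\rho\to0).$$

Each $Z_p$ has dimension at most $k$, with equality where $\theta(p)>0$. Moreover, $Z_p$ depends on $p$ in a Lipschitz way. The lower and upper box dimensions of $\Gamma$ therefore lie between $k$ and $\min(n,2k)$.

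**Theorem 3 (Epsilon indicator of MO-SOO).** *Assume A1–A3, and let the problem have gradient dimension $\kappa$. For almost every admissible frame,*
$$\lim_{v\to\infty}\frac{\log I_\epsilon(E)}{\log v}=-\frac1k\cdot\frac{n+k}{n+\kappa}.$$
*Thus MO-SOO attains the optimal exponent $1/k$ if and only if $\kappa=k$.*

*Proof.* Put $\omega=2n/(n+\kappa)$, so that the claimed limit is $-\omega/\alpha$. By (7) and Theorem 2, it suffices to prove that $I_\epsilon(G_h)=\eta_h^{\omega+o(1)}$. Define
$$T_\tau=\tau^{-1}(\Gamma+\sqrt\tau B),\qquad\text{so that}\qquad\operatorname{vol}T_\tau=\tau^{-(n+\kappa)/2+o(1)}.$$
Fix a small $\delta>0$.

For the upper bound, let $\tau=\eta_h^{\omega-\delta}$. The numbers $\eta_h^n\operatorname{vol}T_\tau$ are summable in $h$. By (8), almost surely $\Lambda_h^*$ has no nonzero point in $c_nT_\tau$ for large $h$. For every $p\in\mathcal X^*$,
$$W(p,\tau)^\circ=\operatorname{conv}(\tau^{-1/2}B\cup\tau^{-1}Z_p)\subset T_\tau.$$
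By F1, every translate of every $W(p,\tau)$ then meets $b+\Lambda_h$. By Lemma 2(3), so does every $S(p,C\tau)$. These sets lie in $\mathcal X$ for large $h$, and therefore $I_\epsilon(G_h)\lesssim\eta_h^{\omega-\delta}$.

For the lower bound, let $\tau=\eta_h^{\omega+\delta}$. By (8), outside an event of summable probability, $T_\tau$ contains a nonzero $w\in\Lambda_h^*$. Fix such an $A$ and $w$. Choose $p\in\mathcal X^*$ with $w\in\tau^{-1}(Z_p+\sqrt\tau B)$. These choices do not involve $b$. Lemma 2(2) gives
$$|w\cdot(x-p)|\lesssim h^{-2}\qquad\text{for all }x\in S(p,\tau h^{-4}).$$
Every $x\in b+\Lambda_h$ satisfies $w\cdot(x-b)\in\mathbb Z$. So $S(p,\tau h^{-4})$ can meet the grid only if $w\cdot(p-b)$ is within $O(h^{-2})$ of an integer. Since $|w|\gtrsim1$, this has probability $O(h^{-2})$ over $b$. By Fubini's theorem and the Borel–Cantelli lemma, almost surely $I_\epsilon(G_h)\ge h^{-4}\eta_h^{\omega+\delta}$ for large $h$.

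Letting $\delta\to0$ along a sequence completes the proof. ∎

### 4.4 Illustration

*Two objectives.* For strongly convex bi-objective problems, only two exponents occur.

**Corollary 1.** *Let $f_1,f_2$ be as in Remark 1, with distinct minimizers $a_1,a_2$. For almost every admissible frame,*
$$I_\epsilon(E)=\begin{cases}v^{-1+o(1)}&\text{if the gradients on }\mathcal X^*\text{ are all parallel to one line},\\ v^{-(n+1)/(n+2)+o(1)}&\text{otherwise.}\end{cases}$$
*For quadratics with Hessians $M_1,M_2$, the first case occurs exactly when $M_1(a_2-a_1)$ and $M_2(a_2-a_1)$ are parallel.*

*Proof.* Here $Z_p$ is the segment between $\pm w(p)$, where $w=\theta_1\nabla f_1=-\theta_2\nabla f_2$. The vector $w$ is continuous and nonzero on the open Pareto arc. If its direction is constant, then $\kappa=1$. Otherwise, choose a short subarc on which it is not constant, and project onto the plane spanned by two of its directions there. The image of $\Gamma$ contains a sector, so $\kappa=2$. Now apply Theorem 3.

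For quadratics, the two displayed vectors are $\nabla f_1(a_2)$ and $-\nabla f_2(a_1)$, so the condition is necessary. If it holds, the Pareto set is the segment $[a_1,a_2]$, and all gradients on it are parallel to these vectors. ∎

*More objectives.* Both extreme values of $\kappa$ occur. Let $w_1,\dots,w_m$ sum to zero and span a $k$-dimensional space $Y$. Consider $f_j(x)=w_j\cdot x+\frac12x^\top M_jx$. If all $M_j=I$, then $\Gamma\subset Y$ and $\kappa=k$.

Now replace $M_1,M_2$ by $I\pm\Sigma$, where $\Sigma$ is small and symmetric with $\dim(Y+\Sigma Y)=\min(n,2k)$. Let $p_\theta$ minimize $\theta\cdot f$. The map $(\theta,\lambda)\mapsto\sum_j\lambda_j\nabla f_j(p_\theta)$ takes values in $\Gamma$ for nearly uniform $\theta$ and small $\lambda$. At uniform $\theta$ and $\lambda=(\lambda_1,0,\dots,0)\neq0$, its derivative has range $Y+M_1Y$. Hence $\kappa=\min(n,2k)$.

*Exceptional frames.* The cost can be either smaller or larger than in Theorem 2.

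**Proposition 1.** *Consider problem (2) on a sufficiently large domain, with $K=3$.*

1. *In every admissible frame with diagonal $A$, we have $v=\eta_h^{-1+o(1)}$ in stage $h$, and $I_\epsilon(E)=v^{-1+o(1)}$.*
2. *Let $b=0$ and $A=\begin{pmatrix}1&\xi\\0&1\end{pmatrix}$, where $\xi=\sum_{i\ge1}3^{-i!}$. Then $\limsup_{v\to\infty}\log I_\epsilon(E)/\log v=-2/3$.*

*In particular, the exponent of Theorem 1 is sharp for $n=m=2$.*

*Proof.* (1) A set of mutually non-dominated points has at most two points in each column of the grid. A visit to depth $l$ therefore expands $O(\eta_l^{-1})$ nodes, and $v\le h^{O(1)}\eta_h^{-1}$. Lemma 6 and (7) give $v^{-1}\lesssim I_\epsilon(E)\lesssim\eta_h$, which proves both claims.

(2) The upper bound is Theorem 1. For the lower bound, take $i$ large. Write $\xi=P/Q+\psi$, where $P/Q$ is the $i$th partial sum and $Q=3^{i!}$. Choose an even $h$ such that $\eta=\eta_h$ satisfies
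$$100\psi^2\le\eta/Q<300\psi^2.$$
Since $\psi$ has order $Q^{-(i+1)}$, we have $\psi=\eta^{1/2+o(1)}$. Every $x\in G_h$ satisfies
$$x_1-\psi x_2\in(\eta/Q)\mathbb Z.\tag{10}$$
If $|x_1|\le1/8$ and $f(z)\le f(x)+e$, then one of the two objectives gives
$$\tfrac14|z_1-x_1|+z_2^2\le x_2^2+e.\tag{11}$$

Let $p=(\eta/(2Q),0)$. By (11), every $z\in S(p,\psi^2)$ has $|z_1-\psi z_2-p_1|\le5\psi^2$. This is incompatible with (10), so $I_\epsilon(G_h)\ge\psi^2=\eta^{1+o(1)}$.

We claim that every point of $G_h$ in the rectangle $R=\{|x_1|\le\frac18,\ |x_2|\le\frac\psi{10}\}$ is non-dominated in $G_h$. Let $x$ be such a point, and let $z=x+u\in G_h$ satisfy $f(z)\le f(x)$. By (11), $|z_2|\le|x_2|$ and $|u_1|\le\psi^2/25$. Thus $|u_1-\psi u_2|<\psi^2$, and (10) forces $u_1=\psi u_2$. Now (11) gives
$$\tfrac14\psi|u_2|\le x_2^2-z_2^2\le\tfrac15\psi|u_2|,$$
so $u=0$, as claimed.

Take $x\in G_h\cap\frac12R$ and consider its ancestor at a depth $l<h$. If $C_0\eta_l>\psi/20$, then $l<h-1$ and the ancestor is within $2C_0\eta_l$ of $\mathcal X^*$. By Lemma 3, it is expanded before stage $h-1$. If $C_0\eta_l\le\psi/20$, the ancestor lies in $G_h\cap R$. It is therefore expanded at the first visit that finds it as a leaf.

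Consequently, all of $G_h\cap\frac12R$ has been evaluated by the end of stage $h-1$. At that time $E\subset G_h$ and $v\gtrsim\psi\eta^{-2}=\eta^{-3/2+o(1)}$. Hence $I_\epsilon(E)\ge v^{-2/3-o(1)}$ along these times. ∎

## 5 Conclusion

For smooth problems with a regular Pareto set, the cost of expanding all non-dominated leaves is governed by the arithmetic of the cell centers. In almost every frame, its exponent is the harmonic mean of the dimensions of the decision space and the Pareto set. The additional evaluations improve the hypervolume gap at the optimal rate, up to logarithmic factors. They improve the epsilon indicator at the optimal exponent exactly when the gradient dimension equals $k$. The two indicators used to assess MO-SOO in [1] can thus converge with different exponents in the same run.

The analysis does not cover even partition factors, schedules $h_{\max}(t)=t^q$ with $q\ge1/2$, or Pareto sets that are disconnected or touch the boundary of the box. The worst exponent over all frames remains open for $n\ge3$.

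## References

[1] A. Al-Dujaili and S. Suresh, *Multi-objective simultaneous optimistic optimization*, arXiv:1612.08412, 2016.

[2] J. S. Athreya and G. A. Margulis, *Logarithm laws for unipotent flows, I*, J. Mod. Dyn., 3 (2009); arXiv:0811.2806.

[3] I. Bárány, *The chance that a convex body is lattice-point free: a relative of Buffon's needle problem*, Random Structures Algorithms, 30 (2007).

[4] I. Bárány and J. Matoušek, *The randomized integer convex hull*, Discrete Comput. Geom., 33 (2005).

[5] E. Bergou, Y. Diouane, and V. Kungurtsev, *Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure*, arXiv:2004.02979, 2020.

[6] A. L. Custódio, Y. Diouane, R. Garmanjani, and E. Riccietti, *Worst-case complexity bounds of directional direct-search methods for multiobjective optimization*, J. Optim. Theory Appl., 188 (2021).

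[7] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto, *Topology of Pareto sets of strongly convex problems*, SIAM J. Optim., 30 (2020); arXiv:1904.03615.

[8] R. Kannan and L. Lovász, *Covering minima and lattice-point-free convex bodies*, Ann. of Math., 128 (1988).

[9] G. Liuzzi and S. Lucidi, *Worst-case complexity analysis of derivative-free methods for multi-objective optimization*, arXiv:2505.17594, 2025.

[10] A. Lovison and K. Miettinen, *On the extension of the DIRECT algorithm to multiple objectives*, J. Global Optim., 79 (2021).

[11] E. Marescaux and N. Hansen, *Hypervolume in biobjective optimization cannot converge faster than $\Omega(1/p)$*, in Proc. GECCO, 2021.

[12] R. Munos, *Optimistic optimization of a deterministic function without the knowledge of its smoothness*, in Advances in Neural Information Processing Systems 24, 2011.

[13] A. Nika, S. Elahi, Ç. Ararat, and C. Tekin, *Beyond grids: multi-objective Bayesian optimization with adaptive discretization*, arXiv:2006.14061.

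[14] B. E. Ondes and S. R. Hunter, *An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization*, Optim. Lett., 17 (2023).

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[16] C. L. Siegel, *A mean value theorem in geometry of numbers*, Ann. of Math., 46 (1945).
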